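\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\sat}{sat}
\numberwithin{equation}{section}

\title[Turnpikes and strategic complementarities]{A generic turnpike theorem for extremal equilibria of mean-field investment games with strategic complementarities}
\author{Claude}
\date{Autonomous unpublished manuscript}

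\begin{document}

\begin{abstract}
We study mean-field games of investment with strategic complementarities over long horizons. The state is one-dimensional with dissipative dynamics, investment is bounded, the firm's problem is concave, and a strength parameter $\xi$ raises marginal revenues in a uniform sense. We prove that, for all but countably many $\xi$, the minimal and the maximal equilibrium each stay close to a stationary equilibrium away from the two ends of the horizon. For almost every $\xi$ the approach is exponential. Several stationary equilibria may coexist, and we need no potential structure, no smallness of the interaction, and no closeness of the data to a steady state. An example shows that neither the exceptional values nor the restriction to extremal equilibria can be removed. We also show that, in the discounted game started from the lowest steady state and for all but countably many $\xi$, announcing a large enough increase of $\xi$ at an arbitrarily distant date forces every equilibrium above the maximal equilibrium of the original game.
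\end{abstract}

\maketitle

\noindent\textbf{Keywords}: Mean-field games; strategic complementarity; turnpike property; multiple equilibria; sliding method; fictitious play.

\smallskip
\noindent\textbf{AMS subject classification}: 91A16, 49N80, 93E20, 37C65.

\smallskip
\noindent\textbf{JEL subject classification}: C61, C62, C73, D24.

\section{Introduction}

This paper asks where a large industry with complementary goods ends up when its equilibrium is not unique. We work in the mean-field game (MFG) model of Dianetti, Federico, Ferrari and Floccari \cite{DFFF}, in which firms invest in capacity and a \emph{strength parameter} $\xi$ measures how much each of them gains from the capacity of the others. Those authors prove that minimal and maximal equilibria exist and, under a sign condition, increase with $\xi$. Their computations, for the horizon $T=1$, display a low and a high equilibrium when $\xi$ lies in an interval $[\underline\xi,\overline\xi]$, and a single equilibrium otherwise.

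One would like to read the low and the high equilibrium as two lasting regimes of the industry. This requires a \emph{turnpike theorem}, stating that over a long horizon an equilibrium spends most of its time near a stationary one. The standard turnpike theorems for MFGs rest on assumptions that force uniqueness, and so exclude the situation of interest. Moreover, with strong complementarities some equilibria do oscillate during the whole game.

Our main result, Theorem \ref{thm:turnpike}, is a turnpike theorem for the extremal equilibria. We assume one-dimensional dissipative dynamics, bounded investment, concave revenues, and that an increase of $\xi$ offsets a proportionally small fall in the rivals' capacities. Fix the initial law and the terminal reward. Then, for almost every $\xi$, there is a stationary equilibrium $\overline\pi^\xi$ such that the maximal equilibrium satisfies
\[
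d\big(\overline\mu^{T,\xi}_t,\overline\pi^\xi\big)\le C\big(e^{-\theta t}+e^{-\theta(T-t)}\big),\qquad 0\le t\le T<\infty,
\]
where $d$ is a Wasserstein distance. Convergence without a rate holds for all but countably many $\xi$, and the same is true of the minimal equilibrium. The interaction may be arbitrarily strong and may involve the whole distribution. The theorem covers the mean reverting isoelastic model of \cite[Section 3.1]{DFFF}, with the parameter values used there.

We then derive four further results. First, when the stationary equilibria form an S-shaped curve, the values of $\xi$ with two different turnpikes form an interval, which is a long-run counterpart of the numerical finding of \cite{DFFF} (Corollary \ref{cor:window}). Second, for an industry that has never invested and faces a generous terminal reward, the equilibrium is unique at each horizon for all but countably many $\xi$, however many stationary equilibria there are (Theorem \ref{thm:unique}). Third, we treat a version of the planner's problem proposed in \cite{DFFF}. Starting from the lowest steady state, and again outside a countable set of $\xi$, a planner who can commit to a large increase of $\xi$ at a distant date can enforce the maximal equilibrium, up to an arbitrarily small error and at an arbitrarily small discounted cost (Theorem \ref{thm:promise}). Fourth, when the maximal equilibrium has a turnpike other than the largest stationary equilibrium, fictitious play started from full investment needs a number of rounds exponential in $T$ (Theorem \ref{thm:algorithms}).

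The proof of the main result has three steps. By compactness, a long equilibrium nearly repeats itself. Repeating such a stretch many times, we can move any state visited far from both ends of the game to any other date far from both ends, and we still have an approximate equilibrium. A small increase of $\xi$ absorbs the error, so the highest long-run state at $\xi$ lies below the lowest long-run state of the maximal equilibrium at any $\xi'>\xi$. This leaves room for oscillations at only countably many $\xi$.

\subsection{Related literature on MFGs}
The lattice approach to MFGs is developed in \cite{AJ,DFFN,Dianetti,MZ}, and the construction of extremal equilibria below is the one of \cite{DFFN,DFFF}. Selection by $N$-player games in the potential submodular case is studied in \cite{DJS}, for a fixed horizon.

Turnpike theorems are known under the Lasry--Lions condition \cite{CLLP,CP}, under mild violations of it \cite{CiP}, for small interactions \cite{CCDE}, and under displacement monotonicity (see \cite{CZ} for $N$-player games). A special class of deterministic non-monotone games is treated in \cite{BK}. In general, non-monotone games can oscillate \cite{Cirant}, and even minimizers of a potential may fail to converge \cite{Masoero}. Closest to our question are the local turnpike theorems near a stable stationary solution of Cirant and De Bernardi \cite{CDB} and of Ghattassi, Kong and Masmoudi \cite{GKM}. The authors of \cite{CDB} ask whether a global turnpike behavior can be observed in the presence of several stationary states. For the present class, Theorem \ref{thm:turnpike} gives a positive answer in the sense that the data need not be close to any stationary state. The turnpike itself may depend on the data.

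In economics, self-fulfilling transitions between steady states go back to Krugman \cite{Krugman} and Matsuyama \cite{Matsuyama}, and the example in Section \ref{sec:example} is of their type. Oyama, Takahashi and Hofbauer \cite{OTH} study such transitions by comparison arguments in supermodular games with finitely many actions. Theorem \ref{thm:promise} is close in spirit to the contagion arguments of \cite{FP,WY}, with the distant future in the role of remote shocks or higher-order beliefs.

Several ideas in the proofs come from other fields. The ordering of limit sets is modelled on Hirsch's theory of generic convergence \cite{Hirsch}. That theory concerns continuous monotone semiflows, whereas our problem is forward--backward and its extremal solutions can depend discontinuously on the data. The repeated stretches are pseudo-orbits in the sense of Conley \cite{Conley}. Treating the best reply as a monotone recursion, with calendar time as the space variable, is inspired by Weinberger \cite{Weinberger}. The exponential rate uses differentiability in a parameter, as in Struwe's monotonicity trick \cite{Struwe}. Theorems \ref{thm:unique} and \ref{thm:promise} adapt the sliding method of Berestycki and Nirenberg \cite{BN}.

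\subsection{Organization of the paper}
Section \ref{sec:model} sets up the model and states the results. Section \ref{sec:example} solves an example which shows that the restrictions in the main theorem are needed. Section \ref{sec:conclusion} lists some open questions, and Appendix \ref{app} contains the proofs.

\section{The mean-field game model and its long-run properties}\label{sec:model}

\subsection{Model formulation}
We work on a filtered probability space satisfying the usual conditions, which carries a Brownian motion $W$ and an $\mathcal F_0$-measurable uniform random variable. An investment plan is a progressively measurable process $\alpha$ with values in $A=[0,\bar a]$. The capacity of the representative firm takes values in an interval $I$ and solves
\begin{equation}\label{eq:sde}
dX_t=(\alpha_t+b(X_t))\,dt+\sigma(X_t)\,dW_t,\qquad X_0\sim\mu_0 .
\end{equation}
We consider two types of dynamics, each with three auxiliary functions $h,w,V$.

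\begin{assumption}\label{ass:dyn}
For some $\delta>0$, one of the following holds.
\begin{itemize}
\item[(A)] $I=\R$, $b(x)=-\delta x$ and $\sigma(x)=\sigma_0+\sigma_1x$, with $\sigma_1^2<2\delta$. We set $h(x)=x$, $w(x)=1+|x|$, $V(x)=x^2$ and $h_\circ=0$.
\item[(B)] $I=(0,\infty)$, $b(x)=-\delta x\log x$ and $\sigma(x)=\sigma_1x$. We set $h(x)=\log x$, $w(x)=1+1/x$, $V(x)=x^6+x^{-6}$ and $h_\circ=-\sigma_1^2/(2\delta)$.
\end{itemize}
\end{assumption}

The noise may vanish. For laws $\mu,\nu$ on $I$ that integrate $h$, put $\av\mu=\int h\,d\mu$ and
\[
d^+(\mu,\nu)=\int_I\big(\mu((x,\infty))-\nu((x,\infty))\big)^+h'(x)\,dx,\qquad d(\mu,\nu)=d^+(\mu,\nu)+d^+(\nu,\mu).
\]
Equivalently, $d^+(\mu,\nu)$ is the minimum of $\E(h(X)-h(X'))^+$ over $X\sim\mu$ and $X'\sim\nu$, attained by the quantile coupling. Thus $d$ is the $1$-Wasserstein distance in the coordinate $h$, and $d^+$ satisfies the triangle inequality. We write $\mu\preceq\nu$ when $d^+(\mu,\nu)=0$. This is first-order stochastic dominance, and in that case $d(\mu,\nu)=\av\nu-\av\mu$.

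In both cases $(a+b)V'+\frac12\sigma^2V''\le C_1-C_2V$ for all $a\in A$, with $C_1,C_2>0$. Hence \eqref{eq:sde} is globally well posed. We also have $\frac{d}{dt}\E h(X_t)\ge-\delta(\E h(X_t)-h_\circ)$. Fix $K\ge C_1/C_2$ and $h_*\in[-\infty,h_\circ]$ such that $\mu_0$ belongs to
\[
\K=\Big\{\mu:\ \int V\,d\mu\le K,\ \av\mu\ge h_*\Big\}.
\]
This is possible whenever $\int V\,d\mu_0<\infty$. The set $\K$ is convex and compact for $d$, and under any plan a law starting in $\K$ stays in $\K$. A \emph{flow} is a measurable map $t\mapsto\mu_t\in\K$. Flows are ordered pointwise.

Given a flow $\mu$ and a parameter $\xi$ in an open interval $E$, the firm maximizes
\[
J(\alpha,\mu;\xi)=\E\Big[\int_0^Te^{-\rho t}\big(F(X_t,\mu_t;\xi)-c(\alpha_t)\big)dt+e^{-\rho T}G(X_T,\mu_T;\xi)\Big].
\]
Here $\rho\ge0$ and $c\in C^2(A)$ with $c''>0$. If $\rho>0$ we also allow $T=\infty$, without the terminal term. The functions $F,G$ are continuous, and continuously differentiable in $x$. We write $f=\partial_xF$ and $g=\partial_xG$. In \cite{DFFF} one has $F=G=xP(x,m;\xi)$, where $P$ is a price and $m$ is the arithmetic or geometric mean of $\mu$.

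\begin{assumption}\label{ass:rev}
For every compact interval $E_0\subset E$ there are $C,\kappa>0$ such that, for $\phi\in\{f,g\}$, $\mu,\nu\in\K$ and $\xi,\xi'\in E_0$:
\begin{itemize}
\item[(i)] $\phi$ is nonincreasing in $x$, and nonnegative in case {\rm(B)};
\item[(ii)] $|\phi(\cdot,\mu;\xi)|\le Cw$ and $|\phi(\cdot,\mu;\xi)-\phi(\cdot,\nu;\xi')|\le C\big(d(\mu,\nu)+|\xi-\xi'|\big)w$;
\item[(iii)] $\phi(\cdot,\mu;\xi)\le\phi(\cdot,\nu;\xi')$ whenever $d^+(\mu,\nu)\le\kappa(\xi'-\xi)$.
\end{itemize}
\end{assumption}

Assumptions \ref{ass:dyn} and \ref{ass:rev} are in force throughout. Condition (i) makes the firm's problem concave. For $\xi'=\xi$, condition (iii) is strategic complementarity. If $\phi$ depends smoothly on $(y,\xi)$ with $y=\av\mu$, then (iii) follows from
\begin{equation}\label{eq:check}
0\le\kappa\,\partial_y\phi\le\partial_\xi\phi ,
\end{equation}
which is a quantitative form of the two sign conditions used in \cite{DFFF}.

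\begin{lemma}\label{lem:reply}
For every flow $\mu$ there is a unique optimal plan. Denote by $\Lambda^{T,\xi}(\mu)$ the flow of laws of the optimal capacity. If $\mu_t=\pi$ for all $t$, then $\Lambda^{T,\xi}(\mu)_t$ converges, as $t\to\infty$ and $T-t\to\infty$, to a law $S^\xi(\pi)\in\K$ that does not depend on $\mu_0$ or $G$.
\end{lemma}

\begin{definition}
A \emph{mean-field game equilibrium} (MFGE) is a flow with $\mu=\Lambda^{T,\xi}(\mu)$. A \emph{stationary equilibrium} is a law $\pi\in\K$ with $\pi=S^\xi(\pi)$.
\end{definition}

When $\rho>0$, a law $\pi$ is a stationary equilibrium exactly when the constant flow $\pi$ is an MFGE for $T=\infty$ and $\mu_0=\pi$ (see Remark \ref{rem:use}).

\subsection{Benchmark examples}

\begin{example}[Isoelastic demand]\label{ex:iso}
The model of \cite[Section 3.1]{DFFF} is case (B) with
\[
F=G=D(\gamma m)^\xi x^{1-\zeta},\qquad m=e^{\av\mu},\qquad D,\gamma>0,\quad\zeta\in(0,1).
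\]
Here $\partial_yf=\xi f$ and $\partial_\xi f=(\log\gamma+y)f$. Take $h_*=h_\circ$. By \eqref{eq:check}, Assumption \ref{ass:rev} holds on $E=(0,\infty)$ if $\av{\mu_0}\ge h_\circ$ and $\log\gamma>\sigma_1^2/(2\delta)$. The calibration in \cite{DFFF} has $X_0=1$, $\gamma=1.2$, $\sigma_1=1$ and $\delta=3$, and it qualifies because $\log1.2>1/6$. For any other calibration one can fix the exponent and use $\log D$ as the parameter.
\end{example}

\begin{example}[Dependence on the whole law]
In case (A), let $F_0,G_0$ be continuous, and concave and $C^1$ in $x$. Suppose that their $x$-derivatives have linear growth and, as functions of a law with finite mean, are nondecreasing and $L$-Lipschitz uniformly in $x$. Then $F_0+\xi x$ and $G_0+\xi x$ satisfy Assumption \ref{ass:rev} with $\kappa=1/L$, because $d^+(\mu,\nu)$ is the distance from $\mu$ to the stochastic infimum of $\mu$ and $\nu$. So our results apply to every such game after a generic shift of the price.
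\end{example}

\subsection{Extremal MFGE and their turnpikes}
For every $T$ and $\xi$ there are a minimal MFGE $\underline\mu^{T,\xi}$ and a maximal MFGE $\overline\mu^{T,\xi}$, both nondecreasing in $\xi$ and in $\mu_0$. The argument is recalled in Lemma \ref{lem:extremal}. We say that a family of flows $(\mu^T)_{T<\infty}$ \emph{has the turnpike} $\pi$ if
\[
\lim_{L\to\infty}\ \sup_{T\ge2L}\ \sup_{t\in[L,T-L]}d(\mu^T_t,\pi)=0 .
\]

\begin{theorem}\label{thm:turnpike}
Under Assumptions \ref{ass:dyn} and \ref{ass:rev}, there are stationary equilibria $\underline\pi^\xi\preceq\overline\pi^\xi$, $\xi\in E$, which are nondecreasing in $\xi$, respectively left- and right-continuous, and have the following properties. Let $(\mu^{T,\xi},\pi^\xi)$ stand for either $(\underline\mu^{T,\xi},\underline\pi^\xi)$ or $(\overline\mu^{T,\xi},\overline\pi^\xi)$, with $T<\infty$.
\begin{itemize}
\item[(i)] For every $\xi$, each limit point $\nu$ of $\mu^{T,\xi}_t$ as $t\to\infty$ and $T-t\to\infty$ satisfies $\pi^{\xi-}\preceq\nu\preceq\pi^{\xi+}$.
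\item[(ii)] At every point of continuity of $\xi\mapsto\av{\pi^\xi}$, hence for all but countably many $\xi$, the family $(\mu^{T,\xi})_T$ has the turnpike $\pi^\xi$.
\item[(iii)] At every point of differentiability of $\xi\mapsto\av{\pi^\xi}$, hence for almost every $\xi$, there are $C,\theta>0$ independent of $T$ such that
\[
d(\mu^{T,\xi}_t,\pi^\xi)\le C\big(e^{-\theta t}+e^{-\theta(T-t)}\big),\qquad t\in[0,T].
\]
\end{itemize}
If $\rho>0$, the same statements hold for $T=\infty$ and $t\to\infty$, with possibly different maps $\underline\pi$ and $\overline\pi$.
\end{theorem}

The two maps, and with them the exceptional sets, depend on $\mu_0$ and $G$. We assume nothing about the number or the stability of the stationary equilibria.

\subsection{Multiplicity in the long run}
Call the model \emph{S-shaped} if there are $\xi_1<\xi_2$ in $E$ such that the stationary equilibria consist of three branches:
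\begin{itemize}
\item a continuous branch $\pi^\xi_{\rm lo}$, defined for $\xi\le\xi_2$;
\item a continuous branch $\pi^\xi_{\rm hi}$, defined for $\xi\ge\xi_1$, with $\av{\pi^\xi_{\rm hi}}>\av{\pi^{\xi'}_{\rm lo}}$ for all $\xi,\xi'$;
\item a middle branch, defined for $\xi_1<\xi<\xi_2$, along which $\av\pi$ is strictly decreasing.
\end{itemize}

\begin{corollary}\label{cor:window}
If the model is S-shaped, there are $\xi_1\le\underline\xi\le\overline\xi\le\xi_2$ such that $\overline\pi$ is continuous except at $\underline\xi$, $\underline\pi$ is continuous except at $\overline\xi$, and:
\begin{itemize}
\item[(i)] for $\xi<\underline\xi$, every family of MFGE has the turnpike $\pi_{\rm lo}^\xi$;
\item[(ii)] for $\underline\xi<\xi<\overline\xi$, the minimal MFGE have the turnpike $\pi^\xi_{\rm lo}$ and the maximal MFGE have the turnpike $\pi^\xi_{\rm hi}$;
\item[(iii)] for $\xi>\overline\xi$, every family of MFGE has the turnpike $\pi_{\rm hi}^\xi$.
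\end{itemize}
\end{corollary}

The interval $[\underline\xi,\overline\xi]$ can be much smaller than $[\xi_1,\xi_2]$. The next theorem shows that it shrinks to a point when the past is poor and the terminal reward is generous. Let $\pi^\circ\in\K$ be the invariant law of \eqref{eq:sde} with $\alpha=0$. Put $v(x)=1$ in case (A) and $v(x)=1+1/x$ in case (B).

\begin{theorem}\label{thm:unique}
Suppose that $\mu_0=\pi^\circ$ and that, for some $k\ge0$, we have $g=kv$ and $f\le\frac\delta2kv$ on $I\times\K\times E$. Then
\begin{equation}\label{eq:interlace}
\overline\mu^{T,\xi'}\preceq\underline\mu^{T,\xi}\qquad\text{for all }\xi'<\xi\text{ and }T<\infty .
\end{equation}
Consequently, for each $T<\infty$ the MFGE is unique for all but countably many $\xi$. Moreover, for all but countably many $\xi$, all families of MFGE have one and the same turnpike. If the model is S-shaped, then $\underline\xi=\overline\xi$.
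\end{theorem}

\subsection{A planner's problem}
Let $\rho>0$ and $T=\infty$. For each $\xi$ there is a least stationary equilibrium $\pi_*^\xi$, constructed in Subsection \ref{app:promise}. An industry starting from $\pi^\xi_*$ may stay there forever. Its maximal MFGE, which we denote by $\mu^{*,\xi}$, may instead describe a take-off. If $F$ is nondecreasing in $\mu$, this is the equilibrium that the firms prefer.

Say that $\xi^\sharp\in E$ \emph{dominates} $\xi$ if $f(\cdot,\mu;\xi)\le f(\cdot,\nu;\xi^\sharp)$ for all $\mu,\nu\in\K$. In both benchmark examples, every large enough $\xi^\sharp$ does. A planner announces at time zero the path
\begin{equation}\label{eq:policy}
\xi_t=\xi\quad\text{for }t<\tau,\qquad\xi_t=\xi^\sharp\quad\text{for }t\ge\tau .
\end{equation}

\begin{theorem}\label{thm:promise}
Let $\rho>0$ and $T=\infty$. For all but countably many $\xi$ the following holds. Suppose that $\xi^\sharp$ dominates $\xi$, and for each $\tau>0$ let $\nu^\tau$ be any MFGE under the policy \eqref{eq:policy} with initial law $\pi_*^\xi$. Then:
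\begin{itemize}
\item[(i)] $\nu^\tau_t\succeq\mu^{*,\xi}_t$ for all $t\ge0$ and all $\tau>0$;
\item[(ii)] $\nu^\tau\to\mu^{*,\xi}$ locally uniformly in time as $\tau\to\infty$.
\end{itemize}
\end{theorem}

If the planner pays for the resulting change in revenues, the discounted cost is $O(e^{-\rho\tau})$. Thus, whenever optimistic expectations alone could produce a take-off, a distant promise makes it happen in every equilibrium, and without delay.

\subsection{Algorithms}
Fix $\xi$ and $1\le T<\infty$, and write $\Lambda=\Lambda^{T,\xi}$. Let $\mu^1=\hat\mu^1$ be the flow generated by $\alpha=\bar a$. At the level of laws, the Banach iteration and the fictitious play of \cite{DFFF} read
\[
\mu^{n+1}=\Lambda(\mu^n),\qquad\hat\mu^{n+1}=\tfrac n{n+1}\hat\mu^n+\tfrac1{n+1}\Lambda(\hat\mu^n).
\]

\begin{theorem}\label{thm:algorithms}
There are $C,\theta,\eta_0>0$, independent of $T$ and $n$, such that:
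\begin{itemize}
\item[(i)] if $0<\eta\le\eta_0$ and $n\ge CT\eta^{-3}$, then $\overline\mu^{T,\xi}\preceq\mu^n\preceq\overline\mu^{T,\xi+\eta}$;
\item[(ii)] every stationary equilibrium $\pi$ at $\xi$ satisfies
\[
d^+(\pi,\mu^n_{T/2})\le C^ne^{-\theta T},\qquad d^+(\pi,\hat\mu^n_{T/2})\le Cn^Ce^{-\theta T}.
\]
\end{itemize}
\end{theorem}

Suppose that the maximal MFGE have the turnpike $\overline\pi^\xi$, and that $\varepsilon_0=d^+(\pi,\overline\pi^\xi)>0$ for some stationary equilibrium $\pi$. By (ii) and the triangle inequality, approximating $\overline\mu^{T,\xi}_{T/2}$ within $\varepsilon_0/3$ then requires, for large $T$, a number of steps at least linear in $T$ for the Banach iteration and at least exponential in $T$ for fictitious play.

\section{An explicit example}\label{sec:example}

Take case (A) with $\delta=1$, $\bar a=8$, $c(a)=a^2/2$ and $E=(-2,2)$. With $\sat(z)=\max\{-1,\min\{1,z\}\}$ and $k\in[0,8]$, let
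\[
F(x,\mu;\xi)=(1+\rho)\,x\,\big(4+\xi+2\sat(\av\mu-4)\big),\qquad G(x)=kx .
\]
By \eqref{eq:foc} below, the optimal investment is a deterministic weighted average of numbers in $[0,8]$, so the constraint plays no role. In terms of $z_t=\av{\mu_t}-4$, the MFGE correspond to the solutions of
\begin{equation}\label{eq:ode}
\ddot z=\rho\dot z+(1+\rho)(z-2\sat z-\xi),\qquad z_0=\av{\mu_0}-4,\qquad\dot z_T+z_T=k-4 .
\end{equation}
The stationary equilibria are $z=\xi-2$ for $\xi\le1$, $z=\xi+2$ for $\xi\ge-1$, and $z=-\xi$ for $|\xi|<1$. The model is therefore S-shaped, with $[\xi_1,\xi_2]=[-1,1]$.

\subsection{Other equilibria can oscillate}
Let $\rho=0$, $z_0=0$, $k=4$ and $|\xi|<1/4$. The function $z_t=-\xi+\xi\cos t+\frac12\sin t$ stays in $(-1,1)$ and solves the differential equation. The terminal condition reads $(\frac12+\xi)\cos T+(\frac12-\xi)\sin T=\xi$, and it holds for an unbounded set of $T$. So, for a whole interval of $\xi$, there are families of MFGE with no turnpike.

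\subsection{Exceptional values occur}
Let $\rho=0$, $z_0=-2$, $k=7$ and $\xi=0$. Put $U(z)=2-z^2$ for $|z|\le1$ and $U(z)=(|z|-2)^2$ otherwise. Every solution satisfies $\dot z^2=\dot z_0^2+U(z)$. If $\dot z_0\le0$, then $z$ is nonincreasing and the terminal condition $\dot z_T+z_T=3$ fails. Hence $\dot z\ge\dot z_0>0$, and $z_T\le3$ gives $\dot z_0\le5/T$.

While $z\le2$ we have $\dot z+z\le\dot z_0+\sqrt{U(z)}+z\le\dot z_0+2$. For $T>5$ this forces $z_T>2$. For $\varepsilon\in(0,1)$, the path then spends the time $\operatorname{arsinh}(\varepsilon/\dot z_0)$ in each of $[-2,-2+\varepsilon]$ and $[2-\varepsilon,2]$, and this time tends to infinity with $T$. Thus no family of MFGE has a turnpike at $\xi=0$.

It follows from Theorem \ref{thm:turnpike} and Corollary \ref{cor:window} that $\underline\xi=\overline\xi=0$ for these data. For $0<|\xi|<1$ there are three stationary equilibria, yet all MFGE approach the same one at an exponential rate. For $-1<\xi<0$ the lower bounds stated after Theorem \ref{thm:algorithms} apply.

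\subsection{A take-off}
Let $0<\xi<1$. For every $\rho$, the segment $\dot z=\xi+2-z$, $1\le z<\xi+2$, is an orbit converging to the high steady state. For $\rho=0$ the quantity $\dot z^2-U(z)+2\xi z$ is conserved, and $2\xi z-U(z)$ has a strict global maximum at $\xi+2$. Followed backwards, the orbit therefore crosses the level $z=\xi-2$ with positive speed. This persists for nearby $\xi$ and small $\rho>0$. For such parameters an infinite-horizon MFGE leads from the low steady state to the high one, so Theorem \ref{thm:promise} is not vacuous.

\section{Concluding discussion}\label{sec:conclusion}
For generic values of the strength parameter, the lowest and the highest equilibrium of the industry each settle at a steady state. Which steady state is reached can depend on the terminal reward as well as on the initial law, no matter how long the horizon is. This dependence is what gives a distant promise its force.

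Some questions remain open. We do not prove that Example \ref{ex:iso} is S-shaped, and Corollary \ref{cor:window} does not exclude equilibria that differ only near the ends of the horizon. Our assumptions do not cover the model of \cite[Section 3.2]{DFFF}, which combines geometric dynamics with a marginal revenue that is singular at zero. Finally, concavity enters the proof of Theorem \ref{thm:turnpike} only through Lemmas \ref{lem:control} and \ref{lem:local}. It would be interesting to have such estimates for non-concave or multidimensional problems.

\appendix
\section{Proofs}\label{app}

Throughout, $\xi$ ranges in a compact subinterval of $E$. Constants $C$ may change from line to line and never depend on the horizon. We write $\E_t=\E[\,\cdot\,|\mathcal F_t]$, $\|\cdot\|_2$ for the norm of $L^2(\Omega)$, and $\|p\|=\sup_I|p|/w$ for a function $p$ on $I$. Set $\beta=\delta-\sigma_1^2/2$ in case (A) and $\beta=\delta$ in case (B).

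\subsection{Auxiliary results}
Let $X,X'$ solve \eqref{eq:sde} with plans $\alpha,\alpha'$, the same $W$, and initial laws in $\K$. With $M_t=\exp(\sigma_1W_t-\sigma_1^2t/2)$, It\^o's formula gives the pathwise identity
\begin{equation}\label{eq:pathwise}
\frac d{dt}\,\frac{X_t-X_t'}{M_t}=\frac{\alpha_t-\alpha_t'+b(X_t)-b(X_t')}{M_t}.
\end{equation}
Thus the inequality $X\ge X'$ is preserved as long as $\alpha\ge\alpha'$. Next, $\Delta_t=h(X_t)-h(X_t')$ satisfies
\begin{equation}\label{eq:forward}
\frac d{dt}\E\Delta_t^+\le-\delta\,\E\Delta_t^++\E\big[h'(X_t)(\alpha_t-\alpha_t')^+\mathbf 1_{\{X_t>X_t'\}}\big].
\end{equation}
In case (A) this follows from the product rule for $\Delta^+=M(\Delta/M)^+$. In case (B) we have $\dot\Delta=\alpha/X-\alpha'/X'-\delta\Delta$, and $\alpha'/X'\ge\alpha'/X$ when $\Delta>0$.

By \eqref{eq:forward} the uncontrolled dynamics contracts $(\K,d)$, so $\pi^\circ$ exists and is unique. Under any plan, a law starting above $\pi^\circ$ stays above it. Finally, the drift and the volatility of $h(X)$ are bounded in $L^2$. As $\K$ is bounded, the laws $\lambda_t$ of $X_t$ satisfy
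\begin{equation}\label{eq:holder}
d(\lambda_t,\lambda_s)\le C|t-s|^{1/2}.
\end{equation}

The firm's problem depends only on the \emph{datum} $(T,\lambda_0,p,q)$, where $\lambda_0\in\K$ is the initial law, $p_t(x)$ is the marginal revenue and $q(x)$ is the terminal marginal revenue. In all data below, $p_t$ and $q$ are continuous and nonincreasing in $x$, nonnegative in case (B), and uniformly bounded for $\|\cdot\|$. Given a controlled process $X$, put
\[
\Gamma_{t,s}=\frac{M_s}{M_t}\exp\Big(\int_t^s(b'(X_r)-\rho)\,dr\Big).
\]

\begin{lemma}\label{lem:control}
Every datum has a unique optimal plan. It satisfies, $dt\otimes\mathbb P$-a.e.,
\begin{equation}\label{eq:foc}
\alpha_t=\hat a(Y_t),\qquad Y_t=\E_t\Big[\int_t^T\Gamma_{t,s}\,p_s(X_s)\,ds+\Gamma_{t,T}\,q(X_T)\Big],
\end{equation}
where $\hat a(y)=\argmax_{a\in A}(ay-c(a))$ is nondecreasing and Lipschitz. Moreover,
\begin{equation}\label{eq:moments}
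\|h'(X_t)\Gamma_{t,s}\|_2\le Ce^{-\beta(s-t)},\qquad\|w(X_t)\|_2+\|Y_t\|_2\le C .
\end{equation}
The \emph{optimal flow} $\lambda_t=\operatorname{Law}(X_t)$ depends only on the datum, and $(\lambda_{t_0+t})_t$ is the optimal flow of $(T-t_0,\lambda_{t_0},p_{t_0+\cdot},q)$.
\end{lemma}

\begin{proof}
In case (A), $\E_t\Gamma_{t,s}^2\le e^{-2\beta(s-t)}$. In case (B), It\^o's formula for $\log X$ gives
\begin{equation}\label{eq:gammaB}
\Gamma_{t,s}=\frac{X_s}{X_t}\exp\Big(-\int_t^s\Big(\frac{\alpha_r}{X_r}+\delta+\rho\Big)dr\Big)\le e^{-\beta(s-t)}\frac{X_s}{X_t}.
\end{equation}
In both cases \eqref{eq:moments} follows, for any plan, from H\"older's inequality and $\E V(X_t)\le K$.

By \eqref{eq:pathwise}, $X$ lies between the processes driven by $0$ and by $\bar a$. Path by path, it is an affine function of $\alpha$ in case (A) and a concave one in case (B). The payoff is therefore pathwise strictly concave in $\alpha$. By dominated convergence its expectation is continuous on the set of plans, which is a bounded closed convex subset of $L^2(e^{-\rho t}dt\otimes\mathbb P)$. Hence there is a unique maximizer.

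The derivative of $X_s$ in the direction $\tilde\alpha-\alpha$ is $\int_0^se^{\rho(s-t)}\Gamma_{t,s}(\tilde\alpha_t-\alpha_t)dt$. The bounds above allow us to differentiate the payoff, and Fubini's theorem gives
\[
\E\int_0^Te^{-\rho t}(Y_t-c'(\alpha_t))(\tilde\alpha_t-\alpha_t)\,dt\le0\quad\text{for every plan }\tilde\alpha .
\]
This is \eqref{eq:foc}.

By Jensen's inequality, replacing $\alpha_t$ with the adapted process $\E[\alpha_t\,|\,X_0,W]$ does not lower the payoff. So the optimal plan is a functional of $(X_0,W)$, and $\lambda$ depends only on the datum. Its restriction to $[t_0,T]$ is optimal from $X_{t_0}$, since otherwise concatenation would improve it.
\end{proof}

The next estimate says both that the best reply is monotone and that it forgets distant dates.

\begin{lemma}\label{lem:local}
Realize the optimal processes of two data $(T,\lambda_0,p,q)$ and $(T',\lambda_0',p',q')$ with the same $W$ and with the quantile coupling at time $0$. Let $u\le T\wedge T'$ be finite, and put $Z=(Y_u-Y_u')^+\mathbf 1_{\{X_u\ge X_u'\}}$. Then, for $t\in[0,u]$,
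\begin{equation}\label{eq:local}
d^+(\lambda_t,\lambda_t')\le e^{-\beta t}d^+(\lambda_0,\lambda_0')+C\int_0^ue^{-\beta|t-s|}\|(p_s-p_s')^+\|\,ds+Ce^{-\beta(u-t)}\|Z\|_2 .
\end{equation}
We always have $\|Z\|_2\le C$. If $u=T=T'$, then $\|Z\|_2\le C\|(q-q')^+\|$.
\end{lemma}

\begin{proof}
Put $e_s=\|(p_s-p_s')^+\|$ and
\[
B_t=\E_t\Big[\int_t^u\Gamma_{t,s}\,e_s\,w(X_s)\,ds+\Gamma_{t,u}Z\Big]\ge0,
\]
and take right-continuous versions of $Y,Y',B$. We claim that, for each $t$,
\begin{equation}\label{eq:claim}
Y_t-Y_t'\le B_t\quad\text{a.s.\ on }\{X_t\ge X_t'\}.
\end{equation}
Let $H=\{X_t\ge X_t',\ Y_t-Y_t'>B_t\}$ and $\tau=\inf\{s\ge t:Y_s-Y_s'\le B_s\}\wedge u$. On $H$ we have $Y>Y'$ on $[t,\tau)$, so that $\alpha\ge\alpha'$ there. By \eqref{eq:pathwise}, $X\ge X'$ on $[t,\tau]$. It follows that, on $H$ and for $s\in[t,\tau]$,
\[
p_s(X_s)-p_s'(X_s')\le e_sw(X_s),\qquad Y_\tau-Y_\tau'\le B_\tau,\qquad\Gamma_{t,s}\le\Gamma'_{t,s}.
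\]
The first inequality uses that $p_s'$ is nonincreasing. The second uses right-continuity if $\tau<u$, and the definition of $Z$ if $\tau=u$. The third uses the concavity of $b$ and is an equality in case (A). In case (B) we have $p',Y'\ge0$. In either case, optional sampling gives, on $H$,
\begin{align*}
Y_t-Y_t'&=\E_t\Big[\int_t^\tau\big(\Gamma_{t,s}p_s(X_s)-\Gamma_{t,s}'p_s'(X_s')\big)ds+\Gamma_{t,\tau}Y_\tau-\Gamma'_{t,\tau}Y_\tau'\Big]\\
&\le\E_t\Big[\int_t^\tau\Gamma_{t,s}e_sw(X_s)\,ds+\Gamma_{t,\tau}B_\tau\Big]=B_t .
\end{align*}
Hence $\mathbb P(H)=0$, which proves \eqref{eq:claim}.

By \eqref{eq:foc}, \eqref{eq:claim} and \eqref{eq:moments}, the last term of \eqref{eq:forward} is at most
\[
C\,\E[h'(X_t)B_t]\le C\int_t^ue^{-\beta(s-t)}e_s\,ds+Ce^{-\beta(u-t)}\|Z\|_2 .
\]
Integrate \eqref{eq:forward}, using $\beta\le\delta$ and $\int_0^{t\wedge s}e^{-\beta(t-r)}e^{-\beta(s-r)}dr\le e^{-\beta|t-s|}/(2\beta)$. Since $d^+(\lambda_t,\lambda_t')\le\E\Delta_t^+$, with equality at $t=0$, we get \eqref{eq:local}. The bounds on $Z$ follow from \eqref{eq:moments} and the monotonicity of $q'$.
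\end{proof}

\begin{remark}\label{rem:use}
We shall use Lemma \ref{lem:local} in three ways.

(a) \emph{Time windows.} By the last part of Lemma \ref{lem:control}, each of the two flows may first be restarted at any date, and the two dates may differ.

(b) \emph{Comparison.} If $T=T'$, $\lambda_0\preceq\lambda_0'$, $p\le p'$ and $q\le q'$, then $\lambda\preceq\lambda'$. For $T=\infty$, let $u\to\infty$ in \eqref{eq:local}.

(c) \emph{Constant flows.} Let $p$ be independent of time. By (a), any two optimal flows for $p$, evaluated at dates at distance at least $R$ from the ends of their horizons, are within $Ce^{-\beta R}$ of each other. So they have a common limit $S(p)\in\K$. This proves Lemma \ref{lem:reply}, with $S^\xi(\pi)=S(f(\cdot,\pi;\xi))$. Passing to the limit, we see that \eqref{eq:local}, with $\|Z\|_2$ replaced by $1$, remains true when either flow is a constant flow $S(p)$, regarded as having marginal revenue $p$ and infinite horizon. In particular,
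\[
d^+(S(p),S(p'))\le C\|(p-p')^+\| ,
\]
so $S^\xi(\pi)$ is continuous and nondecreasing in $(\pi,\xi)$. It also follows that the infinite-horizon optimal flow for $p$ converges to $S(p)$, and is constant if it starts there.
\end{remark}

\begin{lemma}\label{lem:extremal}
The maximal MFGE exists, is nondecreasing in $(\xi,\mu_0)$, and dominates every flow $\nu$ with $\nu\preceq\Lambda^{T,\xi}(\nu)$. Moreover, for every flow $\nu$,
\begin{equation}\label{eq:shadow}
\sup_td\big(\nu_t,\Lambda^{T,\xi}(\nu)_t\big)\le\kappa(\xi'-\xi)\quad\Longrightarrow\quad\Lambda^{T,\xi}(\nu)\preceq\overline\mu^{T,\xi'} .
\end{equation}
The symmetric statements hold for the minimal MFGE.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:local}, the map $\Lambda=\Lambda^{T,\xi}$ is nondecreasing in the flow, in $\xi$ and in $\mu_0$, and it is continuous under pointwise convergence of flows. All its values lie below the full-investment flow $\mu^1$. Hence the iterates $\Lambda^n(\mu^1)$ decrease to a fixed point. If $\nu\preceq\Lambda(\nu)$, then $\nu\preceq\Lambda^n(\mu^1)$ for all $n$ by induction. This proves the first sentence. The construction also works under the policy \eqref{eq:policy}.

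For \eqref{eq:shadow}, put $\lambda=\Lambda^{T,\xi}(\nu)$. Assumption \ref{ass:rev}(iii) gives $\phi(\cdot,\nu_t;\xi)\le\phi(\cdot,\lambda_t;\xi')$ for $\phi\in\{f,g\}$ and all $t$. By comparison $\lambda\preceq\Lambda^{T,\xi'}(\lambda)$, and so $\lambda\preceq\overline\mu^{T,\xi'}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:turnpike}}
We treat the maximal MFGE; for the minimal one, reverse the order. Let $\mathcal L(\xi)$ be the set of limit points of $\overline\mu^{T,\xi}_t$ as $t\to\infty$ and $T-t\to\infty$. It is nonempty because $\K$ is compact.

\subsubsection{The limit sets are ordered}
We prove that
\begin{equation}\label{eq:ordered}
\xi<\xi',\quad\nu\in\mathcal L(\xi),\quad\nu'\in\mathcal L(\xi')\quad\Longrightarrow\quad\nu\preceq\nu' .
\end{equation}
Fix $\varepsilon>0$ and $R\ge1$ with $e^{-\beta R}\le\varepsilon$. The \emph{window} of a flow $\mu$ at a date $s$ is the path $(\mu_{s+r})_{|r|\le R}$, and we compare windows in the uniform distance. By \eqref{eq:holder} and the Arzel\`a--Ascoli theorem, the windows of all MFGE lie in one compact set. By the pigeonhole principle, there is an $L$ with the following property: any time interval of length $L$ on which the windows of an MFGE are defined contains two dates, at least $2R+2$ apart, whose windows are $\varepsilon$-close.

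Choose $\mu=\overline\mu^{T_0,\xi}$ and $t_0$ such that $d(\mu_{t_0},\nu)\le\varepsilon$ and both $t_0$ and $T_0-t_0$ are at least $L+4R$. We obtain two such pairs of dates,
\[
s_1^-<s_1^+\ \text{ in }[2R,t_0-2R],\qquad s_2^-<s_2^+\ \text{ in }[t_0+2R,T_0-2R].
\]
By \eqref{eq:holder} there is $\varepsilon'\in(0,1]$ such that the windows at $s_i$ and $s_i^+$ are $2\varepsilon$-close for every $s_i\in[s_i^-,s_i^-+\varepsilon']$. The numbers $n(s_i^+-s_i)$, with $n\in\mathbb N$ and $s_i$ in this range, cover a half-line. Therefore, \emph{whenever} $t$ and $T-t$ are large enough, we can choose $n_i$ and $s_i$ with
\[
t-t_0=n_1(s_1^+-s_1),\qquad(T-t)-(T_0-t_0)=n_2(s_2^+-s_2).
\]

Let $\vartheta:[0,T]\to[0,T_0]$ be the right-continuous clock that starts at $0$, runs at unit speed, and is reset to $s_i$ the first $n_i$ times it reaches $s_i^+$, for $i=1,2$. Then $\vartheta(t)=t_0$ and $\vartheta(T)=T_0$. The resets are more than $2R$ away from each other and from $0$ and $T$. Define $\tilde\mu_s=\mu_{\vartheta(s)}$.

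Fix $s\in[0,T]$. For $|r|\le R$, we have $s+r\in[0,T]$ if and only if $\vartheta(s)+r\in[0,T_0]$, and in that case
\begin{equation}\label{eq:splice}
d(\tilde\mu_{s+r},\mu_{\vartheta(s)+r})\le2\varepsilon .
\end{equation}
Indeed, the two laws are equal if no reset separates $s$ from $s+r$. Otherwise exactly one reset does, say at the date $\bar s$. The two laws are then $\mu_{s_i+r'}$ and $\mu_{s_i^++r'}$, in some order, with $r'=s+r-\bar s\in[-R,R]$.

Let $\lambda=\Lambda^{T,\xi}(\tilde\mu)$, and recall that $\mu=\Lambda^{T_0,\xi}(\mu)$. Apply Lemma \ref{lem:local}, in both directions, to $\lambda$ on $[s-R,s+R]\cap[0,T]$ and to $\mu$ on the corresponding interval around $\vartheta(s)$. By \eqref{eq:splice} the integral term is at most $C\varepsilon$. An end of the interval at distance $R$ from $s$ contributes at most $Ce^{-\beta R}$. An end at $0$ or $T$ contributes nothing, because the initial laws agree and so do the terminal rewards. Thus
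\[
\sup_{s\in[0,T]}d(\lambda_s,\tilde\mu_s)\le C\varepsilon ,
\]
where $C$ does not depend on $\varepsilon$, $R$ or the number of resets.

If $C\varepsilon\le\kappa(\xi'-\xi)$, then \eqref{eq:shadow} gives $\lambda\preceq\overline\mu^{T,\xi'}$. Since $\tilde\mu_t=\mu_{t_0}$, we conclude that $d^+(\nu,\overline\mu_t^{T,\xi'})\le(C+1)\varepsilon$ whenever $t$ and $T-t$ are large enough. Hence $d^+(\nu,\nu')\le(C+1)\varepsilon$, and \eqref{eq:ordered} follows as $\varepsilon\to0$.

\subsubsection{Proof of Claims (i) and (ii)}
Pick $\nu^\xi\in\mathcal L(\xi)$ for each $\xi$. By \eqref{eq:ordered} this selection is nondecreasing. It has one-sided limits, because $d$ is the difference of the averages $\av\cdot$ on ordered pairs. Set $\overline\pi^\xi=\nu^{\xi+}$. This map is nondecreasing and right-continuous, and $\overline\pi^{\xi-}=\nu^{\xi-}$. Claim (i) now follows from \eqref{eq:ordered}. At a point of continuity, (i) gives $\mathcal L(\xi)=\{\overline\pi^\xi\}$, which is (ii) by compactness.

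At such a point, use Remark \ref{rem:use}(c) to compare $\overline\mu^{T,\xi}$ on $[L,T-L]$ with the constant flow $S^\xi(\overline\pi^\xi)$. Evaluate at $T/2$, let $T\to\infty$, and then let $L\to\infty$. This gives $\overline\pi^\xi=S^\xi(\overline\pi^\xi)$. The identity extends to all $\xi$, because points of continuity are dense, $\overline\pi$ is right-continuous and $S$ is continuous. The map $\underline\pi$ is defined through left limits, and so $\underline\pi^\xi\preceq\overline\pi^\xi$.

\subsubsection{Proof of Claim (iii)}
Write $\mu=\overline\mu^{T,\xi}$, and let $\omega\ge0$ be the derivative of $\av{\overline\pi^{\,\cdot}}$ at $\xi$. Choose $r\in(0,1)$ with $(1-r)\omega<\kappa r/2$. Put $\eta_n=r^n\eta_0$ and $\pi_n=\overline\pi^{\xi+\eta_n}$. If $\eta_0>0$ is small enough, differentiability gives
\begin{equation}\label{eq:steps}
d(\pi_n,\pi_{n+1})=\av{\pi_n}-\av{\pi_{n+1}}\le\tfrac\kappa2\eta_{n+1}\qquad\text{for all }n\ge0 .
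\end{equation}
Summing, $d(\pi_j,\pi_n)\le d(\pi_j,\overline\pi^\xi)\le C\eta_j$ for $j\le n$.

By (ii) there is an $L$, independent of $T$, such that $d(\mu_t,\overline\pi^\xi)\le\kappa\eta_0$ on $[L,T-L]$. Let $I_n=[L+n\ell,T-L-n\ell]$, where $\ell$ will be chosen below. We show by induction that
\begin{equation}\label{eq:induction}
d^+(\mu_t,\pi_n)\le\kappa\eta_n\qquad\text{for }t\in I_n .
\end{equation}
This holds for $n=0$, since $\overline\pi^\xi\preceq\pi_0$. Assume it for all $j\le n$. By Assumption \ref{ass:rev}(iii), $f(\cdot,\mu_s;\xi)\le f(\cdot,\pi_j;\xi+\eta_j)$ for $s\in I_j$. Therefore
\[
\big\|\big(f(\cdot,\mu_s;\xi)-f(\cdot,\pi_n;\xi+\eta_n)\big)^+\big\|
\]
vanishes on $I_n$, and is at most $C\eta_j$ on $I_j$ for $j<n$.

Since $\pi_n=S^{\xi+\eta_n}(\pi_n)$, we may compare $\mu$ with the constant flow $\pi_n$ on $I_0$. A date $t\in I_{n+1}$ is at distance at least $(n-j)\ell$ from $I_j\setminus I_{j+1}$. So \eqref{eq:local} gives
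\[
d^+(\mu_t,\pi_n)\le Ce^{-\beta(n+1)\ell}+C\sum_{j<n}\eta_je^{-\beta(n-j)\ell}\le C\eta_{n+1}\sum_{i\ge1}\Big(\frac{e^{-\beta\ell}}r\Big)^i .
\]
The last constant depends on $r$ and $\eta_0$, but not on $\ell$, $n$ or $T$. Fix $\ell$ so large that the right-hand side is at most $\frac\kappa2\eta_{n+1}$. Together with \eqref{eq:steps}, this proves \eqref{eq:induction} for $n+1$.

It follows that $d^+(\mu_t,\overline\pi^\xi)\le Cr^n$ on $I_n$. The same argument with $\overline\pi^{\xi-\eta_n}$ bounds $d^+(\overline\pi^\xi,\mu_t)$. Since $\K$ is bounded, (iii) follows with $\theta=\ell^{-1}\log(1/r)$.

For $T=\infty$ the proof is the same, with $T_0=\infty$ and with only the first pair of dates in the definition of $\vartheta$. \qed

\subsection{Proof of Corollary \ref{cor:window}}
The nondecreasing map $\overline\pi$ lies on the middle branch for at most one $\xi$, and it cannot pass from the high branch to the low one. It is low for $\xi<\xi_1$ and high for $\xi>\xi_2$. So there is $\underline\xi\in[\xi_1,\xi_2]$ such that it is low for $\xi<\underline\xi$ and high for $\xi>\underline\xi$, with at most one exception. Right-continuity rules out the exception. In the same way $\underline\pi$ switches branches at some $\overline\xi$, and $\underline\pi\preceq\overline\pi$ gives $\underline\xi\le\overline\xi$. The claims now follow from Theorem \ref{thm:turnpike}(ii), since every MFGE lies between the extremal ones. \qed

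\subsection{Proof of Theorem \ref{thm:unique}}
The drift of $s\mapsto\Gamma_{t,s}v(X_s)$ is at most $-\frac\delta2\Gamma_{t,s}v(X_s)$. This is clear in case (A). In case (B) it follows from \eqref{eq:gammaB} and
\[
a-\delta x\log x-\Big(\frac ax+\delta+\rho\Big)(1+x)\le\frac\delta e-\delta(1+x)\le-\frac\delta2(1+x).
\]
Hence $\Gamma_{t,s}v(X_s)+\frac\delta2\int_t^s\Gamma_{t,r}v(X_r)dr$ is a nonnegative supermartingale. By \eqref{eq:foc} and the hypotheses on $f$ and $g$,
\begin{equation}\label{eq:generous}
Y_t\le kv(X_t)\qquad\text{for all }t\le T .
\end{equation}

Let $\xi'<\xi$, $\mu=\overline\mu^{T,\xi'}$ and $\nu=\underline\mu^{T,\xi}$. Set $\mu_t=\mu_0$ for $t<0$, and consider the property
\begin{equation}\label{eq:slide}
\mu_{t-s}\preceq\nu_t\qquad\text{for all }t\in[0,T].
\end{equation}
It holds for $s=T$, because $\mu_0=\pi^\circ\preceq\nu_t$ for all $t$. By \eqref{eq:holder}, we can choose $\varepsilon>0$ such that $d(\mu_t,\mu_{t'})\le\kappa(\xi-\xi')$ whenever $|t-t'|\le\varepsilon$.

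Suppose that \eqref{eq:slide} holds for some $s\in(0,T]$, and let $s'=(s-\varepsilon)^+$. Then $d^+(\mu_{t-s'},\nu_t)\le\kappa(\xi-\xi')$, so that
\begin{equation}\label{eq:slidef}
f(\cdot,\mu_{t-s'};\xi')\le f(\cdot,\nu_t;\xi),\qquad t\in[0,T].
\end{equation}
Apply Lemma \ref{lem:local} to $\lambda=\mu$ and $\lambda'=\nu_{s'+\cdot}$, with $u=T-s'$. The first term of \eqref{eq:local} vanishes because $\mu_0\preceq\nu_{s'}$, and the second vanishes by \eqref{eq:slidef}. The third vanishes too: on $\{X_u\ge X_u'\}$, \eqref{eq:generous} gives $Y_u\le kv(X_u)\le kv(X_u')=Y_u'$. So $\mu_{t-s'}\preceq\nu_t$ for $t\ge s'$, while for $t<s'$ this is just $\mu_0\preceq\nu_t$. Thus \eqref{eq:slide} holds for $s'$. After finitely many steps we reach $s=0$, which is \eqref{eq:interlace}.

By \eqref{eq:interlace}, the open intervals with endpoints $\int_0^T\av{\underline\mu_t^{T,\xi}}dt$ and $\int_0^T\av{\overline\mu_t^{T,\xi}}dt$ are disjoint for distinct $\xi$. All but countably many are therefore empty, and then the two ordered continuous flows coincide. Finally, \eqref{eq:interlace} and Theorem \ref{thm:turnpike}(ii) give $\overline\pi^{\xi-}\preceq\underline\pi^\xi\preceq\overline\pi^\xi$. So the two maps agree wherever $\overline\pi$ is continuous, which proves the remaining claims. \qed

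\subsection{Proof of Theorem \ref{thm:promise}}\label{app:promise}
Let $\pi_0=\pi^\circ$ and $\pi_{n+1}=S^\xi(\pi_n)$. The map $S^\xi$ is continuous and nondecreasing, and all its values lie above $\pi^\circ$. So $\pi_n$ increases to the least stationary equilibrium $\pi_*^\xi$, which is nondecreasing in $\xi$. By Lemma \ref{lem:extremal}, $\mu^{*,\xi}$ is nondecreasing in $\xi$ as well. We exclude the countably many $\xi$ at which $\xi\mapsto\av{\mu_t^{*,\xi}}$ is discontinuous for some rational $t$.

Write $\nu=\nu^\tau$. We first show that $\nu_t\succeq\pi_*^\xi$ for all $t$. We know that $\nu_t\succeq\pi_0$. If $\nu_t\succeq\pi_n$ for all $t$, then $f(\cdot,\pi_n;\xi)\le f(\cdot,\nu_t;\xi_t)$ for all $t$. Since $\pi_{n+1}\preceq\nu_0$, Remark \ref{rem:use}(c) with $u\to\infty$ gives $\pi_{n+1}\preceq\nu_t$ for all $t$. Now let $n\to\infty$.

Let $\xi'<\xi$ and $\mu=\mu^{*,\xi'}$, with $\mu_t=\mu_0$ for $t<0$. Then $\mu_0\preceq\nu_t$ for all $t$. We slide as in the previous proof, with the same choice of $\varepsilon$. The inequality $\mu_{t-s}\preceq\nu_t$ holds on $[0,\tau]$ for $s=\tau$. Suppose that it holds on $[0,\tau]$ for some $s>0$, and let $s'=(s-\varepsilon)^+$. Then
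\[
f(\cdot,\mu_{t-s'};\xi')\le f(\cdot,\nu_t;\xi_t)\qquad\text{for all }t\ge0 .
\]
For $t<\tau$ this follows from Assumption \ref{ass:rev}(iii), and for $t\ge\tau$ from the fact that $\xi^\sharp$ dominates $\xi$. Remark \ref{rem:use}(b), applied to $\mu$ and $\nu_{s'+\cdot}$, now gives $\mu_{t-s'}\preceq\nu_t$ for all $t\ge s'$, and hence for all $t\ge0$. After finitely many steps we obtain $\mu^{*,\xi'}\preceq\nu$. Letting $\xi'\uparrow\xi$ proves (i) at rational dates, and so at all dates by continuity.

By \eqref{eq:holder}, every sequence $\tau_n\to\infty$ has a subsequence along which $\nu^{\tau_n}$ converges locally uniformly. By Lemma \ref{lem:local} and dominated convergence, the limit is an MFGE for the constant parameter $\xi$, started from $\pi_*^\xi$. It therefore lies below $\mu^{*,\xi}$, and by (i) it equals $\mu^{*,\xi}$. This proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:algorithms}}
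(i) The iterates decrease to $\overline\mu^{T,\xi}$. Hence $D_n(t)=d(\mu_t^n,\mu_t^{n+1})=\av{\mu^n_t}-\av{\mu_t^{n+1}}$ satisfies $\sum_n\int_0^TD_n\,dt\le CT$. By \eqref{eq:holder}, if $\sup D_n>\kappa\eta$, then $\int_0^TD_n\,dt\ge\eta^3/C$. So $\sup D_n\le\kappa\eta$ for some $n\le CT\eta^{-3}$. By \eqref{eq:shadow}, $\mu^{n+1}\preceq\overline\mu^{T,\xi+\eta}$, and the same then holds for all later iterates.

(ii) For every $\nu\in\K$ we have
\[
\|(f(\cdot,\pi;\xi)-f(\cdot,\nu;\xi))^+\|\le Cd^+(\pi,\nu).
\]
When $d^+(\pi,\nu)$ is small, this follows from Assumption \ref{ass:rev}(ii) and (iii) with $\xi'=\xi+d^+(\pi,\nu)/\kappa$. Otherwise it follows from the bound on $\|f\|$.

Put $\psi(t)=e^{-\beta t/2}+e^{-\beta(T-t)/2}$ and, for a flow $\mu$, let $N(\mu)=1+\sup_td^+(\pi,\mu_t)/\psi(t)$. Since $\int_0^Te^{-\beta|t-s|}\psi(s)ds\le C\psi(t)$, Remark \ref{rem:use}(c) gives $N(\Lambda(\mu))\le CN(\mu)$. By \eqref{eq:forward} with $\alpha'=\bar a$, every optimal flow $\lambda$ satisfies $d^+(\lambda_t,\mu_t^1)\le Ce^{-\delta t}$. The constant flow $\pi$ is a limit of optimal flows, so $N(\mu^1)\le C$. Hence $N(\mu^n)\le C^n$.

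Finally, $d^+(\pi,\cdot)$ is convex. Therefore $N(\hat\mu^{n+1})\le(1+\frac C{n+1})N(\hat\mu^n)$, which gives $N(\hat\mu^n)\le Cn^C$. Evaluating at $t=T/2$ proves (ii) with $\theta=\beta/4$. \qed

\end{document}
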